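# Tensor Envelope Discriminant Analysis without Separable Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of tensor envelopes assumes that the covariance is a Kronecker product. We remove this assumption and determine the minimax misclassification error of the resulting Gaussian model, for every sample size $n$ and every tensor shape. For a well-conditioned covariance and bounded envelope dimensions, the minimax excess error is of order
$$\frac1n+\min\Big\{1,\ \frac pn,\ \frac{p}{nq\gamma}+\frac{p^2}{n^2\gamma^2}\Big\}.$$
Here $p$ is the largest mode dimension, $q$ is the product of the others, and $\gamma\ge 0$ is a commutator gap that generalizes the usual eigenvalue gap. For a fixed positive gap and comparable dimensions, the rate is $1/n+(p/n)^2$, against $p/n$ for low-rank methods, and it is attained in randomized polynomial time. A sample of size $n\gg p$ therefore suffices for tensors of any fixed order $M$, although the covariance has of order $p^{2M}$ free parameters.

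*Key words and phrases:* Dimension reduction; Envelope; Linear discriminant analysis; Minimax rate; Non-separable covariance; Tensor.

## 1. Introduction

Model-based classification of tensor data usually combines two assumptions. One concerns the discriminant coefficients, which are taken to be sparse (Pan et al. 2019), of low rank (Chen et al. 2024), or contained in a tensor envelope (Wang et al. 2024). The other is that the covariance is separable, that is, a Kronecker product of one matrix for each mode.

Estimation under separability is now well understood (Franks et al. 2026, He & Cheng 2026), but the assumption is severe. It forces all fibers along a mode to have proportional covariance matrices. Tests for it have been developed (Aston et al. 2017), as have relaxations such as short sums of Kronecker products (Tsiligkaridis & Hero 2013, Puchkin & Rakhuba 2024) and weak separability (Lynch & Chen 2018). These relaxations still impose a model on the whole covariance.

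Our starting point is the DATE model of Wang et al. (2024). Those authors state a root-$n$ rate that is free of the dimensions when the dimensions are comparable, and they attribute it to the pooling of information across modes. In contrast, the excess error of low-rank methods is of order $p/n$ (Chen et al. 2024). An envelope is defined by conditional independence, and that definition makes sense for any covariance. It is therefore natural to ask how much of the gain is due to the envelope and how much to separability.

We answer this question with matching upper and lower bounds. Much of the gain survives. With a fixed gap and comparable dimensions, the low-rank rate $p/n$ is replaced by its square plus the parametric term $1/n$. The dimension-free rate holds without separability exactly when $n\gtrsim p^2$. The optimal rate is attained in polynomial time all the way down to $n\asymp p$. To our knowledge, these are the first guarantees for tensor envelopes with an otherwise unstructured covariance and fewer observations than tensor entries.

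The difficulty is that the covariance cannot be estimated, and its mode-wise averages may carry no information. We estimate instead a much smaller operator, which measures how far a transformation of one mode is from commuting with the covariance.

Several ingredients have precedents. Near-null spaces of commutator operators are used for block diagonalization by Maehara & Murota (2011). Unbiased estimation of quadratic functionals of a covariance is familiar from testing (Li & Chen 2012). Our moment comparison follows an idea of Haagerup & Thorbjørnsen (1999) and Pisier (2014), and our random search adapts the Gaussian rounding of Ma et al. (2016).

Section 2 gives the background. Section 3 introduces the model and the estimator, and Section 4 states the theory. Section 5 concludes. All proofs are in the Supplementary Materials, which follow the references.

## 2. Background

### 2.1 Notation

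Tensors lie in $\mathbb R^{p_1\times\cdots\times p_M}$, with $M\ge2$ and all $p_m\ge2$, and are identified with their vectorizations. We write $X_{(m)}$ for the mode-$m$ matricization and $\times_m$ for the mode-$m$ product. Put
$$p_{-m}=\prod_{l\ne m}p_l,\qquad p=\max_m p_m,\qquad q=\min_m p_{-m}.$$
The matrix of the map $X\mapsto X\times_mH$ is denoted by $H^{[m]}$. For $R=(R_1,\dots,R_M)$, let $R^\otimes=\prod_mR_m^{[m]}$.

When a mode $m$ is fixed, we order the coordinates by the columns of $X_{(m)}$. A $pq\times pq$ matrix $A$ then splits into $p_m\times p_m$ blocks $A_{st}$, $s,t\le p_{-m}$. Its partial trace is $\operatorname{ptr}A=\sum_sA_{ss}$.

The operator norm is $\|\cdot\|$. For linear maps on matrices, it is the norm induced by the Frobenius norm $\|\cdot\|_F$. We write $[A,A']=AA'-A'A$. For symmetric $A$, $\Pi_j(A)$ is the projection onto the span of its $j$ leading eigenvectors. All projections are orthogonal.

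### 2.2 Tensor Envelope

The DATE model has normal classes with common covariance $\Sigma_M\otimes\cdots\otimes\Sigma_1$. Its envelope projections $P_m$, with complements $Q_m=I-P_m$, satisfy
$$\Pr(Y=k\mid X)=\Pr(Y=k\mid X\times_mP_m),\qquad X\times_mP_m\perp\!\!\!\perp X\times_mQ_m\mid Y, \tag{2.1}$$
for all $k$ and $m$. See Wang et al. (2024, Section 3.2), and Li & Zhang (2017) for the regression version.

The estimator DATE-D selects eigenvectors of an estimate of $\Sigma_m$. Its analysis assumes a gap between the eigenvalues of $\Sigma_m$ inside and outside the envelope. The squared estimation error stated for it is of order $(1+p/q)/n$.

## 3. Discriminant Analysis with a Non-separable Tensor Envelope

### 3.1 The Model

We observe $n$ independent copies of $(X,Y)$, where
$$\Pr(Y=k)=\pi_k>0,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad k=1,\dots,K. \tag{3.1}$$
Here $K\ge2$ and $\Sigma$ is any positive definite matrix. Let $\delta_k=\mu_k-\mu_1$.

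**Proposition 1.** *Under (3.1), a projection $P_m$ satisfies (2.1) if and only if $[\Sigma,P_m^{[m]}]=0$ and $\delta_k\times_mP_m=\delta_k$ for all $k$. Among these projections there is one whose range is contained in the ranges of all the others.*

From now on, $P_m$ is this smallest projection and $u_m$ is its rank. We call the range of $P^\otimes$ the tensor envelope. For separable $\Sigma$, it is the envelope of the DATE model. In general, $\Sigma$ has $2^M$ unrestricted diagonal blocks, one for each choice of $P_m$ or $Q_m$ in each mode.

### 3.2 The Commutator Gap

For symmetric $A,A'$ and $H\in\mathbb R^{p_m\times p_m}$, define
$$\Psi_m^{A,A'}(H)=\frac1{p_{-m}}\sum_{s,t}A_{st}HA'_{ts}.$$
Put $\Psi_m=\Psi_m^{\Sigma,\Sigma}$ and $T_m=\Psi_m(I)$, and let
$$\mathcal L_mH=T_mH+HT_m-2\Psi_m(H). \tag{3.2}$$

**Lemma 1.** *(i) The map $\mathcal L_m$ is self-adjoint, and*
$$\langle H,\mathcal L_mH\rangle=p_{-m}^{-1}\big\|[\Sigma,H^{[m]}]\big\|_F^2 .$$
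*Its eigenvalues lie in $[0,4\|\Sigma\|^2]$, and $\mathcal L_mI=\mathcal L_mP_m=0$. It commutes with transposition and with left and right multiplication by $P_m$.*

*(ii) If $H$ is symmetric, $\mathcal L_mH=0$, and $\delta_k\times_mH=0$ for all $k$, then $HP_m=0$.*

*(iii) The mode covariance $\bar\Sigma_m=p_{-m}^{-1}\operatorname{ptr}\Sigma$ satisfies $\langle H,\mathcal L_mH\rangle\ge\|[\bar\Sigma_m,H]\|_F^2$.*

**Definition 1.** *The commutator gap of mode $m$ is*
$$\gamma_m=\inf\{\langle H,\mathcal L_mH\rangle:\ H=Q_mHP_m,\ \|H\|_F=1\}.$$

By part (iii), $\gamma_m$ is at least the squared distance between the eigenvalues of $\bar\Sigma_m$ inside and outside the envelope. The gap assumed for DATE-D therefore gives a commutator gap.

The converse fails. Take symmetric matrices $J_m$ with $J_m^2=Q_m$ and $\operatorname{tr}J_m=0$, and let
$$\Sigma=(2I+J_M\otimes\cdots\otimes J_1)/3 .$$
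Every $\bar\Sigma_m$ equals $2I/3$, so the matrices that DATE-D estimates say nothing about the envelope. Yet $\gamma_m=\frac19\prod_{l\ne m}(1-u_l/p_l)$.

### 3.3 Commutator-based Estimation

The procedure, which we call DATE-C, uses an upper bound $u$ on the $u_m$, a lower bound $\gamma\in[0,1]$ on the $\gamma_m$, and the constant $\kappa$ of Section 4.

Split the sample into three parts of size $\lfloor n/3\rfloor$. Let $S$ and $S'$ be the pooled within-class covariance matrices of the first two parts. Let $\hat\delta_k=\bar X_k-\bar X_1$, computed from the first part. Define
$$\hat\Psi_m=\tfrac12\big(\Psi_m^{S,S'}+\Psi_m^{S',S}\big),\qquad \hat T_m=\hat\Psi_m(I),$$
and form $\hat{\mathcal L}_m$ as in (3.2). These estimators are unbiased because $S$ and $S'$ are independent.

1. **Candidates.** For each $m$, take a set $\mathcal C_m$ of projections with ranks between $1$ and $u$. The *exhaustive* version takes all of them. The *randomized* version takes the list of Section 3.4.

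2. **Selection.** Let $\tilde P$ minimize $\hat F(R)+\frac{\kappa}{2Mu}\sum_m\operatorname{tr}R_m$ over $\mathcal C_1\times\cdots\times\mathcal C_M$, where
$$\hat F(R)=\sum_m\langle R_m,\hat{\mathcal L}_mR_m\rangle-\sum_k\|R^\otimes\hat\delta_k\|_F^2 .$$

3. **Refinement.** Starting at $\tilde P_m$, with $j=\operatorname{tr}\tilde P_m$, apply the map $R\mapsto\Pi_j(R-\hat{\mathcal L}_mR/4)$ a total of $\lceil8\gamma^{-1}\log n\rceil$ times. Accept the result as $\hat P_m$ if it is within Frobenius distance $\gamma$ of $\tilde P_m$. Otherwise put $\hat P_m=\tilde P_m$.

4. **Classification.** Project the third part onto the range of $\hat P^\otimes$ and fit ordinary linear discriminant analysis there. Call the resulting rule $\hat\phi$.

The exhaustive version skips Step 3, and sets $\hat P=\tilde P$, when $\gamma=0$ or $p/(nq\gamma)+p^2/(n\gamma)^2\ge p/n$. If a required sample quantity is undefined, the procedure returns any fixed rule and any fixed projections of rank one.

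### 3.4 Generating the Candidates

Fix a mode and a small constant $\varepsilon>0$. Consider the self-adjoint maps of the form
$$\tilde\Psi(H)=\sum_{r=1}^{p_m^2}A_rHA_r^T .$$
Among them, find one that minimizes $\|\tilde\Psi-\hat\Psi_m\|+\|\tilde\Psi(I)-\hat T_m\|$ to within $\varepsilon$. This is a semidefinite program in the matrix $\sum_r\operatorname{vec}(A_r)\operatorname{vec}(A_r)^T$. Put $\tilde T=\tilde\Psi(I)$ and $A_0=I$.

For each $j\le\min(u,p_m)$, draw $j\times j$ matrices $a_0,\dots,a_{p_m^2}$ with independent $N(0,s^2)$ entries, where
$$s^2=\frac{\varepsilon^2}{96u\log(2up_m)} .$$
Let $\mathcal Q_a$ be the self-adjoint map on $\mathbb R^{p_m\times j}$ defined by
$$\langle V,\mathcal Q_aV\rangle=\langle V,\tilde TV\rangle-2\sum_{r\ge0}\langle V,A_rVa_r^T\rangle .$$
Take its orthonormal eigenvectors $V_1,V_2,\dots$ with eigenvalues at most $\sqrt\varepsilon$, and add $\Pi_j(\sum_iV_iV_i^T)$ to $\mathcal C_m$. Repeat the draw $\lceil8e^{3u/s^2}\log n\rceil$ times. Note that $e^{3u/s^2}$ is a fixed power of $2up_m$.

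## 4. Theory

### 4.1 Minimax Rates

Fix $M$, $K$, $u$ and $\kappa\in(0,1)$. The constants $c,C>0$ depend only on these four numbers unless stated otherwise. Let $\mathcal M_\gamma$ be the set of models (3.1) that satisfy the following conditions.

- **(B1)** $\kappa I\preceq\Sigma\preceq I$.
- **(B2)** $\pi_k\ge\kappa$, and $\kappa\le\|\mu_k-\mu_l\|_F\le1/\kappa$ for $k\ne l$.
- **(B3)** For each $m$, we have $u_m\le u$, and every symmetric $H$ satisfies
$$\langle H,\mathcal L_mH\rangle+\sum_k\|\delta_k\times_mH\|_F^2\ge\kappa\|HP_m\|_F^2 .$$
- **(B4)** $\gamma_m\ge\gamma$ for each $m$.

By Lemma 1(ii), the inequality in (B3) always holds for some $\kappa>0$. It is a quantitative form of the minimality of the envelope. A sufficient condition is $\sum_k\delta_{k(m)}\delta_{k(m)}^T\succeq\kappa P_m$. Condition (B4) is vacuous when $\gamma=0$.

Our normalization of the signal differs from that of Wang et al. (2024). Their between-class matrix carries a factor $1/p_{-m}$, so their assumptions (A2) and (A3), as printed, are compatible only for bounded $p_{-m}$. We do not rely on their theorems.

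Let $\mathcal E(\phi)$ be the misclassification error of a rule $\phi$ minus the Bayes error. Define
$$\rho_n=\min\Big\{1,\ \frac pn,\ \frac p{nq\gamma}+\frac{p^2}{n^2\gamma^2}\Big\},$$
where the last entry is infinite if $\gamma=0$.

**Theorem 1.** *For all $n$, all dimensions and all $\gamma\in[0,1]$, exhaustive DATE-C satisfies, uniformly over $\mathcal M_\gamma$,*
$$E\sum_m\|\hat P_m-P_m\|_F^2\le C\rho_n,\qquad E\,\mathcal E(\hat\phi)\le C(n^{-1}+\rho_n).$$

**Theorem 2.** *There are $\kappa_0,\gamma_0>0$, depending only on $M$ and $K$, with the following property. For $\kappa\le\kappa_0$, $0\le\gamma\le\gamma_0$, all $n$ and all dimensions,*
$$\inf_{\hat P}\sup_{\mathcal M_\gamma}E\sum_m\|\hat P_m-P_m\|_F^2\ge c\rho_n,\qquad \inf_{\hat\phi}\sup_{\mathcal M_\gamma}E\,\mathcal E(\hat\phi)\ge c(n^{-1}+\rho_n).$$
*The infima are over all estimators and all classification procedures.*

The term $p/n$ is the rate available without any gap. The term $p/(nq\gamma)$ reflects the pooling of $q$ fibers per observation, and it is the counterpart of the term $p/(nq)$ for DATE-D. The term $p^2/(n\gamma)^2$ is the cost of the unstructured covariance. It exceeds the pooling term whenever $n<pq/\gamma$, and it is invisible in fixed-dimensional asymptotics.

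For $n\ge p$, the envelope can thus be estimated faster than the low-rank rate exactly when $\gamma\gg\max\{1/q,\sqrt{p/n}\}$.

**Corollary 1.** *Fix $\kappa\le\kappa_0$ and $\gamma\in(0,\gamma_0]$, and suppose that $p/q$ is bounded. The minimax excess error is of order*
$$\min\{1,\ n^{-1}+p^2/n^2\}.$$
*As $n\to\infty$, it tends to zero if and only if $p=o(n)$, and it is $O(1/n)$ if and only if $p^2=O(n)$.*

Neither threshold depends on the order of the tensor.

### 4.2 Polynomial-time Optimality

**Theorem 3.** *Fix $\gamma\in(0,1]$. For a sufficiently small constant $\varepsilon$, randomized DATE-C satisfies both bounds of Theorem 1, with $C$ also depending on $\gamma$. Its running time, in real arithmetic, is polynomial in $n$ and $\prod_mp_m$.*

A positive gap is important here. For $M=3$, the class $\mathcal M_0$ contains rank-one tensor denoising, obtained by taking $\Sigma=I$. Zhang & Xia (2018) give evidence that this problem is computationally hard when $n\le p^{3/2-c}$. Theorem 3 shows that a fixed commutator gap removes this barrier.

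## 5. Conclusion and Extensions

The conditional independence that defines a tensor envelope gives a large statistical gain without separability. The price of an unstructured covariance is the term $p^2/(n\gamma)^2$, and no procedure avoids it.

The results assume normality, a bounded condition number and bounded envelope dimensions. DATE-C selects the envelope dimensions from the data, but it takes $u$, $\kappa$ and $\gamma$ as inputs. The exponent in Theorem 3 is large, so that theorem is a complexity result, and we make no claim about numerical performance. The computational threshold for $\gamma\to0$ remains open.

# Supplementary Materials

## S1. Preliminaries and Proofs for Section 3

We write $|Z|_r=(E\|Z\|^r)^{1/r}$. Besides Gaussian concentration for Lipschitz functions, we use four standard facts.

- **(F1)** With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ (Vershynin 2012).
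- **(F2)** The unit sphere of $\mathbb R^d$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net (Vershynin 2012).
- **(F3)** A centered Gaussian $d\times d$ matrix $Z$ with $\|EZZ^T\|,\|EZ^TZ\|\le v$ satisfies $E\|Z\|\le\sqrt{2v\log(2d)}$ (Tropp 2015, Theorem 4.1.1).
- **(F4)** Let $O$ be Haar distributed on $SO(d)$, $d\ge3$. A function of $O$ that is $L$-Lipschitz in the Frobenius norm deviates from its mean by $t$ or more with probability at most $2e^{-cdt^2/L^2}$ (Meckes 2019, Chapter 5).

**Proof of Proposition 1.** Under normality, the independence in (2.1) means $P_m^{[m]}\Sigma Q_m^{[m]}=0$. This is equivalent to the stated commutation. The first condition in (2.1) means that $P_m^{[m]}$ fixes each $\Sigma^{-1}\delta_k$. Given the commutation, this is equivalent to fixing each $\delta_k$.

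The family of blocks $\Sigma_{st}$ is closed under transposition. The two conditions therefore say that the range of $P_m$ is invariant under every $\Sigma_{st}$ and contains the columns of every $\delta_{k(m)}$. Both properties are preserved under intersection. ∎

**Proof of Lemma 1.** Expanding the commutators gives
$$\langle H',\mathcal L_mH\rangle=p_{-m}^{-1}\sum_{s,t}\big\langle[\Sigma_{st},H'],[\Sigma_{st},H]\big\rangle .$$
Since $P_m$ commutes with every block, and $\|H^{[m]}\|_F^2=p_{-m}\|H\|_F^2$, part (i) follows.

In (ii), $H$ commutes with every block. Its kernel is therefore invariant under the blocks and contains the columns of each $\delta_{k(m)}$. Hence the kernel contains the range of $P_m$.

For (iii), keep only the terms with $s=t$ and apply Jensen's inequality. ∎

## S2. Estimation of the Commutator Operator

In this section we fix a mode, drop its index, and write $p,q$ for $p_m,p_{-m}$. We assume that $\Sigma\preceq I$. We also assume that $S$ and $S'$ are independent, each being an average of $\nu\ge p$ independent terms $xx^T$ with $x\sim N(0,\Sigma)$.

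**Lemma S1.** $\ |\hat\Psi-\Psi|_4+|\hat T-T|_4\le C\sqrt{p/\nu}$.

*Proof.* **Step 1: comparison.** Let $D=\nu^{-1}\sum_{i\le\nu}g_ih_i^T$, where all $g_i,h_i$ are independent standard normal vectors in $\mathbb R^{pq}$. We claim that, for every seminorm $N$ and every $r\ge1$,
$$E\,N(S-\Sigma)^r\le2^rE\,N(D)^r. \tag{S1}$$
By Jensen's inequality, we may replace $\Sigma$ on the left by an independent copy of $S$. Now
$$xx^T-\tilde x\tilde x^T=yz^T+zy^T,$$
where $y=(x+\tilde x)/\sqrt2$ and $z=(x-\tilde x)/\sqrt2$ are independent $N(0,\Sigma)$ vectors. Use the triangle inequality, add independent $N(0,I-\Sigma)$ vectors to $y$ and $z$, and apply Jensen's inequality again. This proves (S1).

**Step 2: the map $\hat\Psi$.** We have $\|\Psi^{A,A'}\|=q^{-1}\|\sum_{s,t}A_{st}\otimes A'_{st}\|$ and
$$\Psi^{S,S'}-\Psi=\Psi^{S-\Sigma,\Sigma}+\Psi^{\Sigma,S'-\Sigma}+\Psi^{S-\Sigma,S'-\Sigma}.$$
By (S1), applied twice to the last term, it suffices to bound
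$$U=q^{-1}\sum_{s,t}D_{st}\otimes A_{st}$$
when $A=\Sigma$ and when $A$ is an independent copy $D'$ of $D$.

For $\mathbf s,\mathbf t\in\{1,\dots,q\}^{2r}$, put
$$w_A(\mathbf s,\mathbf t)=E\operatorname{tr}\big(A_{s_1t_1}A_{s_2t_2}^T\cdots A_{s_{2r-1}t_{2r-1}}A_{s_{2r}t_{2r}}^T\big).$$
Then
$$E\operatorname{tr}(UU^T)^r=q^{-2r}\sum_{\mathbf s,\mathbf t}w_D(\mathbf s,\mathbf t)\,w_A(\mathbf s,\mathbf t).$$

Write $D_{st}=G_sH_t^T/\nu$, with independent standard normal $p\times\nu$ matrices $G_s,H_t$. Wick's formula gives
$$w_D(\mathbf s,\mathbf t)=\sum_{\alpha,\beta}w_{\alpha\beta}\,1\{\mathbf s\sim\alpha\}\,1\{\mathbf t\sim\beta\}.$$
Here $\alpha,\beta$ range over the pairings of $\{1,\dots,2r\}$, and $\mathbf s\sim\alpha$ means that $\mathbf s$ is constant on each pair. The weights $w_{\alpha\beta}$ are nonnegative and do not depend on $\mathbf s,\mathbf t$.

Setting all indices equal to one shows that the weights sum to $\omega=E\operatorname{tr}(D_{11}D_{11}^T)^r$. Each pairing is matched by exactly $q^r$ sequences. Consequently,
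$$0\le w_D\le\omega,\qquad \sum_{\mathbf s,\mathbf t}w_D(\mathbf s,\mathbf t)=q^{2r}\omega .$$
Also $|w_\Sigma|\le p$, because each block of $\Sigma$ has norm at most one. Hence $E\operatorname{tr}(UU^T)^r$ is at most $p\omega$ for $A=\Sigma$, and at most $\omega^2$ for $A=D'$.

Take $r=p\ge2$. Conditioning on $H_1$, which has rank at most $p$, and using (F1) twice gives $|D_{11}|_{2p}\le C\sqrt{p/\nu}$. Since $p^{1/(2p)}\le2$, we obtain $\omega^{1/(2p)}\le C\sqrt{p/\nu}$. In both cases, $|U|_4\le|U|_{2p}\le C\sqrt{p/\nu}$.

**Step 3: the matrix $\hat T$.** The difference $\hat T-T$ is the symmetric part of
$$q^{-1}\operatorname{ptr}\{(S-\Sigma)S'\}+q^{-1}\operatorname{ptr}\{(S'-\Sigma)\Sigma\}.$$
By (S1), it suffices to bound $q^{-1}\operatorname{ptr}(DA)$ for $A\in\{S',\Sigma\}$, with $D$ independent of $A$.

This matrix equals $GW^T/(\nu q)$. Here $G$ is a standard normal $p\times\nu q$ matrix, and $W$ is formed by reshaping each $Ah_i$ into a $p\times q$ matrix and placing these side by side. As $G$ is independent of $W$, we have $|GW^T|_4\le C\sqrt p\,|W|_4$.

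Put $b=\sum_s\|A_{ss}\|$. Since $A\succeq0$, both $\|A\|$ and $\|\operatorname{ptr}A\|$ are at most $b$. By (F1), $|b|_4\le Cq$. Given $A$ and a unit vector $v$, the variable $\|W^Tv\|$ is $b$-Lipschitz in $(h_i)$, and its second moment is
$$\nu\,v^T\operatorname{ptr}(A^2)\,v\le\nu b^2 .$$
Gaussian concentration and a $1/2$-net give $|W|_4\le C(\sqrt\nu+\sqrt p)|b|_4\le Cq\sqrt\nu$. The bound follows. ∎

The estimator is more accurate at $P$ itself. Write $H_{\rm off}=PHQ+QHP$. When (B4) holds with $\gamma>0$, Lemma 1 shows that $\mathcal L$ preserves the space of symmetric matrices with $H=H_{\rm off}$, and that its eigenvalues there are at least $\gamma$. Let $H^*$ be the solution in that space of
$$\mathcal LH^*=-(\hat{\mathcal L}P)_{\rm off}.$$

**Lemma S2.** $\ E\|H^*\|_F^2\le C\{p/(\nu q\gamma)+p^2/(\nu\gamma)^2\}$.

*Proof.* Fix $H$ with $\|H\|_F=1$. Expanding the commutators shows that $\langle H,\hat{\mathcal L}P\rangle$ is the average of
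$$\xi=q^{-1}\big\langle[S,H^{[m]}],[S',P^{[m]}]\big\rangle$$
and the same expression with $S$ and $S'$ exchanged.

Because $[\Sigma,P^{[m]}]=0$, we can write $\xi=q^{-1}\langle A,S'-\Sigma\rangle$, where $A$ depends only on $S$ and $\|A\|_F\le2\|[S,H^{[m]}]\|_F$. Hence
$$E\xi^2\le\frac{C}{\nu q^2}E\|[S,H^{[m]}]\|_F^2 .$$
Splitting the last expectation into squared mean and variance gives
$$E\|[S,H^{[m]}]\|_F^2\le q\langle H,\mathcal LH\rangle+\frac4\nu E\big(\|x\|^2\|H^{[m]}x\|^2\big)\le q\langle H,\mathcal LH\rangle+\frac{12pq^2}\nu .$$
Therefore
$$E\langle H,\hat{\mathcal L}P\rangle^2\le C\Big\{\frac{\langle H,\mathcal LH\rangle}{\nu q}+\frac p{\nu^2}\Big\}.$$
Apply this to an orthonormal eigenbasis of $\mathcal L$ on the space above, divide by the squared eigenvalues, and sum. There are at most $up$ terms. ∎

## S3. Proof of Theorem 1

Let $\|\cdot\|_{\rm inj}$ denote the largest inner product of a tensor with a unit rank-one tensor. Define
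$$\zeta=\sum_m\big(\|\hat\Psi_m-\Psi_m\|+\|\hat T_m-T_m\|\big)+\sum_k\|\hat\delta_k-\delta_k\|_{\rm inj}.$$
Then $\|\hat{\mathcal L}_m-\mathcal L_m\|\le2\zeta$. Put $d(R)=\max_m\|R_m-P_m\|_F$. When $\gamma>0$, put $h=\max_m\|H_m^*\|_F$. The next two lemmas are deterministic.

**Lemma S3 (selection).** *Suppose that the candidate set contains $R^\circ$ with ranks $(u_1,\dots,u_M)$ and $d(R^\circ)\le d_0$. If $\zeta,d_0\le c$, then $\tilde P$ has the same ranks and $d(\tilde P)\le C(\zeta+d_0)$.*

*Proof.* Let $F$ be the population version of $\hat F$. Then
$$F(R)-F(P)=\sum_m\langle R_m,\mathcal L_mR_m\rangle+\sum_k\|(I-R^\otimes)\delta_k\|_F^2 .$$
We have $\|R^\otimes-P^\otimes\|\le Md(R)$ and $R^\otimes\preceq R_m^{[m]}$. Using Lemma 1(i), and (B3) with $H=I-R_m$, we get
$$\kappa\max_m\|(I-R_m)P_m\|_F^2\le F(R)-F(P)\le Cd(R)^2 .$$

Next let $e_k=\hat\delta_k-\delta_k$. The quantity $(\hat F-F)(R)-(\hat F-F)(P)$ equals
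$$\sum_m\langle R_m-P_m,(\hat{\mathcal L}_m-\mathcal L_m)(R_m+P_m)\rangle-\sum_k\langle e_k,(R^\otimes-P^\otimes)(2\delta_k+e_k)\rangle .$$
In the second sum, $e_k$ may be replaced by its projection onto $\bigotimes_m(\operatorname{range}R_m+\operatorname{range}P_m)$. That projection has norm at most $(2u)^{M/2}\zeta$. The whole expression is therefore at most $C\zeta d(R)$ in absolute value.

Comparing the criterion at $\tilde P$ and at $R^\circ$ now gives
$$\kappa\max_m\|(I-\tilde P_m)P_m\|_F^2+\frac\kappa{2Mu}\sum_m(\operatorname{tr}\tilde P_m-u_m)\le Cd_0^2+C\zeta\{d(\tilde P)+d_0\}.$$
If some rank is too small, the maximum is at least one, and the left side is at least $\kappa/2$. If no rank is too small and one is too large, the left side is at least $\kappa/(2Mu)$. Since $d(\tilde P)\le\sqrt{2u}$, both cases are impossible for small $c$.

With equal ranks, the left side equals $\kappa d(\tilde P)^2/2$, and the bound follows. ∎

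**Lemma S4 (refinement).** *Let $\gamma>0$. Suppose that $\tilde P$ has the correct ranks and that $d(\tilde P),\zeta,h\le c\gamma$. Then Step 3 accepts its last iterate, and*
$$d(\hat P)\le C(h+\zeta^2/\gamma+1/n). \tag{S2}$$

*Proof.* Fix a mode and drop its index. For symmetric $\Delta$ with $\|\Delta\|_F\le1/4$,
$$\|\Pi_{u_m}(P+\Delta)-P-\Delta_{\rm off}\|_F\le8\|\Delta\|_F^2 .$$
To see this, integrate the Neumann series of $(z-P-\Delta)^{-1}$ over the circle $|z-1|=1/2$, on which $\|(z-P)^{-1}\|\le2$.

Write the $t$-th iterate as $P+E_t$, and put $e_t=\|E_t-H^*\|_F$. The next iterate is $\Pi_{u_m}(P+\Delta)$, where
$$\Delta=(I-\mathcal L/4)E_t-\hat{\mathcal L}P/4-(\hat{\mathcal L}-\mathcal L)E_t/4 .$$
Thus $\|\Delta\|_F\le\|E_t\|_F+C\zeta$, which is at most $1/4$ when $e_t\le1/8$ and $c$ is small. By the definition of $H^*$,
$$E_{t+1}-H^*=(I-\mathcal L/4)(E_t-H^*)_{\rm off}+\text{remainder},$$
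and the remainder has norm at most $C(\|E_t\|_F^2+\zeta^2)$. Hence, for some $C_1\ge1$,
$$e_{t+1}\le(1-\gamma/4)e_t+C_1(e_t^2+h^2+\zeta^2).$$

For small $c$, induction gives $e_t\le\gamma/(8C_1)$ and
$$e_t\le(1-\gamma/8)^te_0+8C_1(h^2+\zeta^2)/\gamma .$$
Every iterate lies within $e_0+e_t\le\gamma$ of the starting point, so the last one is accepted. The choice of the number of iterations gives (S2). ∎

**The envelope bound.** Since $\rho_n\ge\min(1,p^2/n^2)$ and both losses are bounded, we may assume $n\ge C_0p$ for a large constant $C_0$.

Except with probability $Ce^{-cn}\le C\rho_n$, each class has at least $\kappa n/6$ members in each part. Condition on such labels. Section S2 then applies with $\nu=\lfloor n/3\rfloor-K$.

The error $\hat\delta_k-\delta_k$ is centered normal with covariance at most $CI/n$. A product of $1/(2M)$-nets gives $E\|\hat\delta_k-\delta_k\|_{\rm inj}^4\le Cp^2/n^2$. The bounds of Section S2 are largest for the longest mode, so
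$$E\zeta^4\le C\frac{p^2}{n^2},\qquad Eh^2\le C\Big(\frac p{nq\gamma}+\frac{p^2}{n^2\gamma^2}\Big). \tag{S3}$$

In the exhaustive version, Lemma S3 with $d_0=0$ gives $d(\tilde P)\le C\zeta$. This inequality also holds trivially when $\zeta>c$. Thus $Ed(\tilde P)^2\le Cp/n$, which settles the case in which Step 3 is skipped.

If Step 3 is run, (S2) always holds. When $\zeta$ and $h$ are at most a small multiple of $\gamma$, it follows from Lemmas S3 and S4. Otherwise the acceptance rule gives
$$d(\hat P)\le\gamma+C\zeta\le C(h+\zeta^2/\gamma).$$
Squaring (S2) and using (S3) proves $Ed(\hat P)^2\le C\rho_n$.

**The classification bound.** By translation equivariance, assume $\mu_1=0$. The log posterior odds are
$$\ell_{kl}(x)=\log(\pi_k/\pi_l)+\langle\beta_{kl},\,x-(\mu_k+\mu_l)/2\rangle,\qquad\beta_{kl}=\Sigma^{-1}(\mu_k-\mu_l).$$
By Proposition 1, $P^\otimes\beta_{kl}=\beta_{kl}$.

Condition on $\hat P$. The population slope for the projected data is the point of the range of $\hat P^\otimes$ closest to $\beta_{kl}$ in the norm induced by $\Sigma$. It is therefore within $Cd(\hat P)$ of $\beta_{kl}$.

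The third part of the sample is independent of $\hat P$. After projection it has dimension at most $u^M$ and covariance between $\kappa I$ and $I$. The fitted coefficients are Lipschitz functions of its sample moments near their population values. Hence the largest error $e$ in the slope or intercept of any fitted $\hat\ell_{kl}$ satisfies
$$E\min(1,e^2)\le C(n^{-1}+\rho_n).$$

Choosing class $l$ when class $k$ is optimal costs at most $\ell_{kl}(x)$. Therefore
$$\mathcal E(\hat\phi)\le\sum_{k\ne l}E_X\big[\,|\ell_{kl}|\,1\{|\ell_{kl}|\le|\hat\ell_{kl}-\ell_{kl}|\}\big].$$
Within each class, $\ell_{kl}(X)$ is normal with bounded mean and variance at least $\kappa^2$. Linear regression gives $\hat\ell_{kl}-\ell_{kl}=\alpha\ell_{kl}+\xi$, where $\xi$ is independent of $\ell_{kl}$ and $\alpha^2+E_X\xi^2\le Ce^2$.

If $|\alpha|\le1/2$, the indicator forces $|\ell_{kl}|\le2|\xi|$. Since $\ell_{kl}$ has a bounded density, the expectation is at most $CE_X\xi^2$. If $|\alpha|>1/2$, then $e\ge c$. In either case $\mathcal E(\hat\phi)\le C\min(1,e^2)$. ∎

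## S4. Proof of Theorem 2

We place a prior on the immaterial covariance that creates a gap but reveals little about the envelope. Assume $p_1=p$, and put
$$q'=\prod_{m\ge2}(p_m-1)\ge2^{1-M}q,\qquad D=(p-1)q' .$$

### S4.1 A family of models

Call an entry *inner* if its indices in modes $2,\dots,M$ all exceed one, and *outer* otherwise. The inner entries form a $p\times q'$ matrix $X^\circ$. Given a unit vector $v\in\mathbb R^p$ and a covariance $\Omega$ on $\mathbb R^{q'}\otimes v^\perp$, define a model as follows.

- The classes are equally likely.
- Given $Y=k$, the outer entries are independent with variance $3$. The fiber $z=X_{\cdot,1,\dots,1}$ has mean $(k-3/2)v$, and all other entries have mean zero.
- The matrix $X^\circ$ is independent of $Y$ and of the outer entries.
- The row $v^TX^\circ$ is standard normal and is independent of $(I-vv^T)X^\circ$, which has covariance $\Omega$.

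The envelope projections are $P_1=vv^T$ and $P_m=e_1e_1^T$ for $m\ge2$. Call $\Omega$ *admissible* if $I/2\preceq\Omega\preceq2I$ and
$$\|(\Omega-I)(I_{q'}\otimes w)\|_F^2\ge9\gamma q\quad\text{for all unit }w\perp v. \tag{S4}$$

For admissible $\Omega$, the model for $X/\sqrt3$ satisfies (B1)–(B3) with $\kappa_0=\min(1/6,1/K)$. Condition (S4) is (B4) for mode one.

For $m\ge2$ and $H=Q_mHP_m$, consider the coordinates whose mode-$m$ index is one and whose other indices in modes $2,\dots,M$ exceed one. They have variance $3$. The map $H^{[m]}$ sends them to inner coordinates, on which the covariance is at most $2I$. After rescaling, this gives $\gamma_m\ge2^{-M}/9$.

We take $\gamma_0\le2^{-M}/9$, so every admissible model lies in $\mathcal M_\gamma$. The rescaling affects neither loss, and we ignore it below.

### S4.2 The prior

Let $q_0$ be a large constant. If $\gamma=0$, take $\Omega=I$. If $\gamma>0$ and $q'\le q_0$, take $\Omega=2I$. Both choices are admissible.

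In the remaining case, take
$$\Omega=\psi(WW^T)^{-1},\qquad\tau=\lceil c_0D/\gamma\rceil,\qquad\psi=\tau-D-1,$$
where $W$ is a standard normal $D\times\tau$ matrix. This prior is orthogonally invariant and has mean $I$. We first choose $c_0$ small, and then $\gamma_0$ so small that $\tau/D$ exceeds a large absolute constant.

We claim that $\Omega$ is admissible with probability at least $7/8$. Let $\Lambda=\Omega^{-1}-I$. With probability at least $1-C/D$,
$$\|\Lambda\|\le C\sqrt{D/\tau}\le1/2,\qquad\|\Lambda\|_F^2\ge cD^2/\tau,$$
with absolute constants. The first bound follows from (F1). For the second, apply Chebyshev's inequality to the sum of the squared off-diagonal entries of $WW^T$. Each term has mean $\tau$ and variance $O(\tau^2)$, and terms with disjoint index pairs are independent.

Condition on a spectrum satisfying these bounds. We may write $\Lambda=O^T\Lambda_0O$ with $O$ Haar distributed on $SO(D)$. For fixed $w$, the function $\|\Lambda(I\otimes w)\|_F^2$ of $O$ has mean $q'\|\Lambda\|_F^2/D$ and Lipschitz constant at most $2\sqrt{q'}\|\Lambda\|^2$. By (F4), it deviates by a quarter of its mean with probability at most $2e^{-cDq'}$.

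By (F2), the function is then at least half its mean for all $w$ simultaneously, except with probability $2\cdot9^{p-1}e^{-cDq'}$. Since $\Omega-I=-\Omega\Lambda$ and $2I/3\preceq\Omega\preceq2I$, the left side of (S4) is at least $cq'D/\tau$. This exceeds $9\gamma q$ for small $c_0$. Taking $q_0$ large proves the claim.

### S4.3 Fisher information of the mixture

We give the statistician one extra inner observation, which will be the inner part of the test point. Put $N=n+1$. The inner data consist of a standard normal $q'\times N$ matrix $x$ and an independent $D\times N$ matrix $U=\Omega^{1/2}Z$, where $Z$ is standard normal.

Let $f$ be the density of $U$ after integrating over the prior, and put
$$J=E\|U+\nabla\log f(U)\|_F^2 .$$
Rotate $v$ towards a unit vector $w\perp v$. By orthogonal invariance of the prior, this simply rotates the inner data. The score for the angle is
$$-\big\langle x,\ (I\otimes w)^T\{U+\nabla\log f(U)\}\big\rangle .$$
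By invariance again, its variance is $J/(p-1)$. The outer data contribute information at most $K^2n$. The total information for any such rotation is thus at most
$$\mathcal I=K^2n+J/(p-1).$$
For $\Omega=I$ we have $J=0$. For $\Omega=2I$ we have $J=ND/2$. In both deterministic cases, $\mathcal I\le Cn$.

For the random prior, let $L=\tau+N$ and $G=U^TU$. Integrating the Wishart density gives
$$f(U)\propto\det(\psi I+G)^{-L/2},\qquad\nabla\log f=-LU(\psi I+G)^{-1}.$$
We have $E\|U\|_F^2=ND$, and integration by parts gives $E\langle U,\nabla\log f\rangle=-ND$. With $B=G(\psi I+G)^{-1}$, it follows that
$$J=\frac{L^2}\psi E\operatorname{tr}\{B(I-B)\}-ND .$$

By the Woodbury identity, $B=Z^T(ZZ^T+WW^T)^{-1}Z$. This is the leading $N\times N$ corner of a uniformly distributed rank-$D$ projection $\Pi$ on $\mathbb R^L$. Hence $\operatorname{tr}\{B(I-B)\}=\sum_{i\le N<j}\Pi_{ij}^2$.

Since $\Pi_{11}\sim\mathrm{Beta}(D/2,(L-D)/2)$ and $\sum_j\Pi_{1j}^2=\Pi_{11}$, each of these $N\tau$ terms has mean $D(L-D)/\{L(L-1)(L+2)\}$. Therefore
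$$\frac J{ND}=\frac{\tau(L-D)}{\psi(L+1-2/L)}-1=\frac{(D+1)(N+1)+2\psi/L}{\psi(L+1-2/L)}\le\frac{6ND}{\psi(\tau+N)} .$$
As $\psi\asymp\tau\asymp D/\gamma$, this yields
$$J/(p-1)\le C\min\{n^2\gamma^2/p,\ nq\gamma\}.$$
In all three cases, we conclude that
$$\min(1,p/\mathcal I)\ge c\rho_n. \tag{S5}$$

### S4.4 The lower bounds

For $\sigma\in\{-1,1\}^{p-1}$, let
$$v_\sigma=\big(\sqrt{1-a^2},\ a\sigma/\sqrt{p-1}\big),\qquad a^2=c_1\min(1,p/\mathcal I).$$
Integrating the derivative of the square-root density along a rotation bounds the total variation distance between two mixtures by $\sqrt{\mathcal I}/2$ times the angle. For small $c_1$, neighboring vertices are therefore at total variation distance at most $1/2$.

Under a uniform prior on $\sigma$, any estimator $\hat\sigma$ then errs in each coordinate with probability at least $1/4$. Discarding the inadmissible $\Omega$ lowers this by at most $1/8$. Hence some admissible model satisfies
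$$E\|v_{\hat\sigma}-v_\sigma\|^2\ge a^2/2\ge c\rho_n, \tag{S6}$$
where the last step uses (S5).

**Envelope estimation.** Given $\hat P_1$, choose $\hat\sigma$ so that $v_{\hat\sigma}v_{\hat\sigma}^T$ is nearest to it. The vertices have nonnegative inner products, so
$$\|v_{\hat\sigma}-v_\sigma\|\le\|v_{\hat\sigma}v_{\hat\sigma}^T-v_\sigma v_\sigma^T\|_F\le2\|\hat P_1-P_1\|_F .$$
With (S6), this proves the first bound.

**Classification.** Fix the training sample and the inner part of the test point. The classifier becomes a rule $\phi$ on the outer entries. Its excess error $\mathcal E_v(\phi)$ in the outer model does not involve $\Omega$. The expectation of $\mathcal E_v(\phi)$ is the expected excess error of the original classifier.

For two distinct vertices $v,v'$, with $\theta=\|v-v'\|$, we claim that
$$\mathcal E_v(\phi)+\mathcal E_{v'}(\phi)\ge c\theta^2. \tag{S7}$$
Consider the set on which the projection of $z$ onto $\operatorname{span}(v,v')$ has norm at most one, $v^Tz\le-c\theta$, and $v'^Tz\ge c\theta$. For small $c$, this wedge has $N(0,3I)$ probability at least $c'\theta$. On it, every class density of either model is within a constant factor of the $N(0,3I)$ density.

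Under $v$, the posterior probability of class one exceeds that of every other class by a multiple of $\theta$ on this set. Under $v'$, that of class two exceeds that of class one by a multiple of $\theta$. Any label therefore incurs a regret of order $\theta$ in one of the two models, which proves (S7).

Now let $\hat\sigma$ minimize $\mathcal E_{v_\sigma}(\phi)$ over the vertices. By (S7), $c\|v_{\hat\sigma}-v_\sigma\|^2\le2\mathcal E_{v_\sigma}(\phi)$. Thus (S6) gives the lower bound $c\rho_n$.

Finally, fix $v$, take $\Omega=2I$, and shift all the means of $z$ by $\theta v$ or by $-\theta v$, with $\theta=c/\sqrt n$. Both models lie in $\mathcal M_\gamma$, and their training samples are at total variation distance at most $1/2$. The preceding argument, on the set $|v^Tz|\le\theta/2$, shows that the two excess errors of any rule sum to at least $c\theta^2$. This gives the lower bound $c/n$. ∎

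Corollary 1 follows by substituting into Theorems 1 and 2.

## S5. Proof of Theorem 3

Constants in this section may depend on $\gamma$.

**Lemma S5.** *Let $\varepsilon$ be sufficiently small and suppose that $\zeta\le\varepsilon$. With probability at least $1-n^{-2}$ over the random draws, $\mathcal C_m$ contains a projection $R$ of rank $u_m$ with*
$$\|R-P_m\|_F^2\le16u^3\sqrt\varepsilon/\gamma .$$

*Proof.* Drop the mode index, take $j=u_m$, and write $P=\Gamma\Gamma^T$ with $\Gamma^T\Gamma=I_j$.

The map $\Psi$ is feasible for the semidefinite program. Hence $\|\tilde\Psi-\Psi\|+\|\tilde T-T\|\le3\varepsilon$. Since $\|T\|\le1$, we have $\|\tilde T\|\le2$. The map $\tilde{\mathcal L}$, formed from $\tilde\Psi$ as in (3.2), satisfies $\|\tilde{\mathcal L}-\mathcal L\|\le6\varepsilon$.

**The ideal draw.** Define the self-adjoint map $\mathcal Q$ by $\langle V,\mathcal QV\rangle=\langle V\Gamma^T,\mathcal L(V\Gamma^T)\rangle$. By Lemma 1 and (B4),
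$$\mathcal Q\Gamma=0,\qquad\langle V,\mathcal QV\rangle\ge\gamma\|(I-P)V\|_F^2. \tag{S8}$$
Let $a_0^*=-\Gamma^T\tilde T\Gamma/2$, and let $a_r^*=\Gamma^TA_r\Gamma$ for $r\ge1$. Direct substitution gives
$$\langle V,\mathcal Q_{a^*}V\rangle=\langle V\Gamma^T,\tilde{\mathcal L}(V\Gamma^T)\rangle,$$
so $\|\mathcal Q_{a^*}-\mathcal Q\|\le6\varepsilon$. Although $a^*$ has many coordinates, its length is bounded:
$$\sum_{r\ge0}\|a_r^*\|_F^2\le u\|\tilde T\|^2/4+\operatorname{tr}(\Gamma^T\tilde T\Gamma)\le3u .$$

**The probability of a good draw.** Let $\mathcal A$ be the event $\|\mathcal Q_a-\mathcal Q_{a^*}\|\le\varepsilon$. Suppose first that $a_r=a_r^*+sg_r$, with standard normal matrices $g_r$. Then
$$\|\mathcal Q_a-\mathcal Q_{a^*}\|\le2s\Big\|\sum_{r\ge0}g_r\otimes A_r\Big\| .$$
Self-adjointness of $\tilde\Psi$ gives $\sum_{r\ge1}A_r^TA_r=\sum_{r\ge1}A_rA_r^T=\tilde T$. Thus (F3) applies with $v=3u$, and the right side has mean at most $\varepsilon/2$. So $\mathcal A$ has probability at least $1/2$ under this shifted law.

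The likelihood ratio of the shifted law to the actual, centered law has second moment at most $e^{3u/s^2}$. By the Cauchy–Schwarz inequality, the actual probability of $\mathcal A$ is at least $e^{-3u/s^2}/4$. Hence some repetition falls in $\mathcal A$ with probability at least $1-n^{-2}$.

**The candidate from a good draw.** On $\mathcal A$, we have $\|\mathcal Q_a-\mathcal Q\|\le7\varepsilon$. Let $\mathcal V$ be the span of the selected eigenvectors $V_i$, and put $A=\sum_iV_iV_i^T$. By (S8), every unit $V\in\mathcal V$ satisfies
$$\|(I-P)V\|_F^2\le2\sqrt\varepsilon/\gamma<1 .$$
The map $V\mapsto PV$ is therefore injective on $\mathcal V$. It follows that $\dim\mathcal V\le u^2$ and $\operatorname{tr}\{(I-P)A\}\le2u^2\sqrt\varepsilon/\gamma$.

Also $\|\mathcal Q_a\Gamma\|_F\le7\varepsilon\sqrt u$. The projection $\Gamma'=\sum_ic_iV_i$ of $\Gamma$ onto $\mathcal V$ is thus within $7\sqrt{u\varepsilon}\le1/2$ of $\Gamma$. Since $\sum_ic_i^2\le u$, we have $\Gamma'\Gamma'^T\preceq uA$. The $j$-th largest eigenvalue of $A$ is therefore at least $1/(4u)$.

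Consequently $R=\Pi_j(A)\preceq4uA$, and
$$\|R-P\|_F^2=2\operatorname{tr}\{(I-P)R\}\le16u^3\sqrt\varepsilon/\gamma .\qquad∎$$

**Completion of the proof.** As in Section S3, assume $n\ge C_0p$ and condition on the labels. Since $\gamma$ is fixed, $\rho_n\asymp p/(nq)+p^2/n^2$.

Choose $\varepsilon$ so small that Lemmas S3 and S4 apply whenever $\zeta,h\le\varepsilon$ and every list contains the candidate of Lemma S5. On that event, (S2) holds. By Markov's inequality and (S3), its complement has probability at most
$$C(E\zeta^4+Eh^2)+Mn^{-2}\le C\rho_n .$$
This proves the envelope bound. The classification bound follows from the last part of Section S3 without change.

The procedure solves $M$ semidefinite programs of polynomial size to constant accuracy. Each list has at most $Cp^{C}\log n$ members, and $M$ is fixed, so Step 2 compares polynomially many tuples. The remaining operations are polynomially many matrix products and eigendecompositions. ∎
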